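# A SHORT CONVERGENCE PROOF FOR CLIENT REWEIGHTING IN SELFISH FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selfish federated learning trains a model for a few *internal clients* with the help of reweighted *external clients*. The paper that introduced this setting gives a non-convex convergence theorem for variance-minimizing weights and any number of local steps. Its proof uses an eigenvalue argument, an induction on client drift and three nested error estimates. We give a short, self-contained proof. We view the entire training run as four vectors in one inner product space, and we bound the larger of two gradient averages: the one over local steps and the one over communication rounds. The theorem then follows by expanding a single quadratic form. Our constants are at least as good as the original ones and cover more learning rates. The argument also closes a gap in the original proof, since it uses the optimality of the weights only at the point where they were computed.

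## 1 INTRODUCTION

Federated learning (FL) lets several clients train a model without pooling their data. In the selfish variant of Anonymous (n.d.), hereafter *the source*, there are $M$ internal and $N$ external clients, and the task is

$$\min_\theta\ l(\theta), \tag{1}$$

where $l$ is the population loss of the internal clients. Each round, the external clients receive the weights that bring the aggregated gradient closest to $\nabla l$ in mean square. Every client then takes $\tau$ local steps with learning rate $\eta$.

The main theorem of the source (its Theorem 3) bounds the average squared gradient over $T$ rounds by an optimization term of order $1/(\eta\tau T)$ plus a noise term. The difficulty is that the weights are optimal at the start of a round, while the theorem measures gradients throughout the round. This leads to our question: *can one pass directly from a variance bound at the start of each round to the theorem, with no loss in the constants?*

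**Bounding the larger gradient** Let $g$ collect the true gradients at the averaged local models, and let $g_0$ collect those at the starts of the corresponding rounds. Descent involves $g$, whereas the variance bound involves $g_0$. We work with $R=\max\{\|g\|,\|g_0\|\}$. The variance is then bounded in terms of $R$, and

$$\langle g,g_0\rangle\ \ge\ R^2-R\,\|g-g_0\|$$

holds whichever vector is longer. So the descent inequality becomes an inequality in the single unknown $R$.

**Comparisons with the original proof** Table 1 lists the differences. There $L$ is the smoothness constant and $A$ is the relative variance constant of Lemma 1.

Table 1: The two proofs of the main theorem.

| Ingredient | The source | This paper |
|---|---|---|
| Existence of a variance bound | Eigenvalues, scalar optimization, AM–HM inequality | Comparison with zero weights |
| Client drift | Induction on the distance to the moving average | Cauchy–Schwarz on a sum of steps |
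| Main estimate | Three nested error terms | One quadratic expansion |
| Variance bound invoked at | Every local step | The start of each round |
| Explicit descent constants positive for | $L\eta<\frac{2(1-\sqrt A)}{(1+\sqrt A)^2}$ | $L\eta<\frac{2}{1+\sqrt A}$ |

**Our contributions** First, we prove an inequality for $R$ with no free parameters (Theorem 2). It needs only the quadratic upper bound for smooth functions and the Jensen and Cauchy–Schwarz inequalities.

Second, we deduce the main theorem for every $\tau\ge1$ and every learning rate that the source allows (Theorem 3). Our bound implies the explicit bound in the source's appendix whenever the constants there are positive. It also controls the gradients at the synchronized models.

Finally, we show that the source's stated range includes learning rates at which only a trivial bound can hold (Section 5).

## 2 RELATED WORKS

### 2.1 LOCAL STEPS AND INEXACT GRADIENTS

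**Local SGD** Following the average of the local models, and controlling drift by bounded second moments, are standard techniques (Stich, 2019; Yu et al., 2019; Li et al., 2020) that the source also uses. Measuring drift from the start of the round appears in Zhou & Cong (2018) and Karimireddy et al. (2020). We use all three ideas. What we add is the choice of $R$ and the resulting estimate in Appendix A.3.

**Biased gradients** The closest short analysis is that of Ajalloeian & Stich (2020), for SGD with relative and absolute bias. It assumes an error bound at every iterate and a learning rate of at most $1/L$. Neither is given here. The threshold $2/(L(1+\delta))$ for relative gradient error $\delta$ is known from deterministic optimization; see, *e.g.*, Vernimmen & Glineur (2025). Ours agrees with it for $\delta=\sqrt A$.

### 2.2 REWEIGHTING FOR TARGET CLIENTS

Ravi & Shomorony (2023) select helpers by matching losses and analyze strongly convex objectives. Tupitsa et al. (2024) choose weights that minimize the target loss after one step. They compare these weights with using only the clients that share the target distribution, and our proof of Lemma 1 makes the same comparison. Kiselman & Levy (2026) choose weights by minimizing a convergence bound for weighted SGD. These works concern other weighting rules, and we know of no proof of the source's theorem besides its own.

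## 3 PROBLEM FORMULATION

**Clients and losses** Clients $1,\dots,M$ are internal and clients $M+1,\dots,M+N$ are external. Client $n$ has a random empirical loss $l_n:\mathbb R^d\to\mathbb R$, and $l_{\mathcal I}=\frac1M\sum_{i=1}^M l_i$.

**Ultimate objective** The function $l$ in (1) has a minimizer $\theta^*$. As in the source, internal gradients are unbiased: $\mathbb E\nabla l_i(\theta)=\nabla l(\theta)$ for $i\le M$.

## 4 SELFISH LEARNING WITH LOCAL STEPS

### 4.1 VARIANCE-MINIMIZING WEIGHTS

Given a budget $K$, call $\mathbf w\in[0,1]^N$ *feasible* if $\mathbf 1^{\mathrm T}\mathbf w\le K$. Such a vector defines a probability distribution on the clients:

$$p_i(\mathbf w)=\frac1{M+\mathbf 1^{\mathrm T}\mathbf w}\quad(i\le M),\qquad p_j(\mathbf w)=\frac{\mathbf w_j}{M+\mathbf 1^{\mathrm T}\mathbf w}\quad(j>M).$$

Its variance at $\theta$ is

$$\Phi(\mathbf w;\theta)=\mathbb E\Big\|\sum_n p_n(\mathbf w)\nabla l_n(\theta)-\nabla l(\theta)\Big\|^2 .$$

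Training starts from a fixed $\theta^0$. In round $t$, let $\mathbf w_*^t$ minimize $\Phi(\cdot\,;\theta^t)$ over feasible weights, and put $p_n^t=p_n(\mathbf w_*^t)$. The updates are

$$\theta_n^{t,0}=\theta^t,\qquad \theta_n^{t,k+1}=\theta_n^{t,k}-\eta\nabla l_n^{t,k}(\theta_n^{t,k})\quad(0\le k<\tau),\qquad \theta^{t+1}=\bar\theta^{t,\tau}, \tag{2}$$

where $\bar\theta^{t,k}=\sum_n p_n^t\theta_n^{t,k}$. Here $l_n^{t,k}$ is the empirical loss used at that step, either $l_n$ itself or a fresh copy of it. The source writes $\overline{\theta^{t+k/(\tau+1)}}_{\mathbf w_*^t}$ for $\bar\theta^{t,k}$.

### 4.2 CONVERGENCE ANALYSIS

We keep the source's assumptions and their labels. Proofs are in Appendices A and B.

**Assumption 1** *There are $\sigma,\kappa_j,\nu_j>0$ such that, for all $\theta$ and all $j>M$,*

$$\mathbb E\|\nabla l_{\mathcal I}(\theta)-\nabla l(\theta)\|^2\le\sigma\|\nabla l(\theta)\|^2,\qquad \mathbb E\|\nabla l_j(\theta)-\nabla l(\theta)\|^2\le\kappa_j\|\nabla l(\theta)\|^2+\nu_j .$$

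**Lemma 1.** *Assumption 1 implies that, for some $A,B>0$ and all $\theta$,*

$$\min_{\mathbf w\text{ feasible}}\Phi(\mathbf w;\theta)\le A\|\nabla l(\theta)\|^2+B. \tag{3}$$

From now on, $A>0$ and $B\ge0$ are *any* constants satisfying (3). Our results therefore apply to every valid choice of these constants, however it is obtained.

**Assumptions 2a and 2b** *The maps $\nabla l$ and $\nabla l_n$, $1\le n\le M+N$, are $L$-Lipschitz.*

**Assumption 4** *For all $n$ and $\theta$, $\mathbb E\|\nabla l_n(\theta)\|^2\le G^2$.*

**Moments at the iterates** Like the source, we apply Assumption 4 and (3) at the random iterates. We use them in exactly this form:

$$\mathbb E\sum_n p_n^t\|\nabla l_n^{t,k}(\theta_n^{t,k})\|^2\le G^2, \tag{4}$$

$$\mathbb E\Big\|\sum_n p_n^t\nabla l_n^{t,k}(\theta^t)-\nabla l(\theta^t)\Big\|^2\le A\,\mathbb E\|\nabla l(\theta^t)\|^2+B. \tag{5}$$

With fresh samples, both follow by conditioning on the past. If one sample is reused, the moment bounds must be understood to hold along the trajectory, as they are in the source's Lemma 8 and its estimate of $T_3$.

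Write

$$h=L\eta,\qquad P=\frac{l(\theta^0)-l(\theta^*)}{\eta\tau T},\qquad D=hG\sqrt{\frac{(\tau-1)(2\tau-1)}6},$$

and define $R\ge0$ by

$$R^2=\max\Big\{\frac1{\tau T}\sum_{t=0}^{T-1}\sum_{k=0}^{\tau-1}\mathbb E\|\nabla l(\bar\theta^{t,k})\|^2,\ \ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla l(\theta^t)\|^2\Big\}.$$

**Theorem 2 (Basic Inequality).** *Let $\varphi=\sqrt{AR^2+B}$. Under the assumptions above, if $0<h\le2$, then*

$$\Big(1-\frac h2\Big)R^2\ \le\ P+R\big(|1-h|\varphi+2D\big)+\frac h2(\varphi+2D)^2. \tag{6}$$

Here $P$ measures optimization, $\varphi$ the error of the reweighted gradient, and $D$ the drift. Young's inequality puts (6) into the source's form.

**Theorem 3 (Main Convergence).** *Under the assumptions above, let $A<1$ and $\tau\ge1$. For every $\eta>0$, and in particular for $\eta<\frac{2(1-\sqrt A)}{L(A+\sqrt A)}$, there are constants $\Gamma_1,\Gamma_3>0$ and $\Gamma_2\ge0$, independent of $T$ and $\theta^0$, such that*

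$$\frac1{\tau T}\sum_{t=0}^{T-1}\sum_{k=0}^{\tau-1}\mathbb E\|\nabla l(\bar\theta^{t,k})\|^2\ \le\ R^2\ \le\ \frac{l(\theta^0)-l(\theta^*)}{\eta\Gamma_3\tau T}+\frac{\Gamma_1\Gamma_2}{\Gamma_3\tau}. \tag{7}$$

*(a) If $h<2/(1+\sqrt A)$, one may take*

$$\Gamma_1=\frac1{4\gamma_1}+\frac h2,\qquad \Gamma_2=(1+\gamma_3)\tau B+4\Big(1+\frac1{\gamma_3}\Big)\tau D^2,$$

$$\Gamma_3=1-\gamma_1-\frac h2-(1+\gamma_3)A\Big(\frac{(1-h)^2}{4\gamma_1}+\frac h2\Big),$$

*for any $\gamma_1,\gamma_3>0$ that make $\Gamma_3$ positive. Such $\gamma_1,\gamma_3$ exist.*

*(b) For all other $h$, one may take $\Gamma_1=\Gamma_3=1$ and $\Gamma_2=\tau G^2$.*

The condition $A<1$ is implicit in the source, whose range of learning rates is otherwise empty. The parameter names $\gamma_1,\gamma_3$ match those in its appendix.

## 5 CONSTANTS AND LEARNING RATES

The source's statement leaves its constants unspecified, so we also compare Theorem 3 with the explicit constants in its proof. Our proofs do not depend on this section.

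**No loss in the constants** Appendix B.2 of the source has the same $\Gamma_2$ as part (a). With one more parameter $\gamma_2>0$, its other constants are

$$\Gamma_1'=\Gamma_1+\frac h{2\gamma_2},\qquad \Gamma_3'=1-\gamma_1-\frac{(1+\gamma_2)h}2-(1+\gamma_3)A\Gamma_1'.$$

Its argument divides by $\Gamma_3'$ and so needs $\Gamma_3'>0$. Since $\gamma_1+A/(4\gamma_1)\ge\sqrt A$ and $\gamma_2+A/\gamma_2\ge2\sqrt A$,

$$\Gamma_3'\le1-\sqrt A-\frac h2(1+\sqrt A)^2 .$$

Positivity thus forces $h<2(1-\sqrt A)/(1+\sqrt A)^2$. This is less than half of the stated range, and it lies within part (a). There $(1-h)^2\le1$, so the same $\gamma_1,\gamma_3$ give $\Gamma_1<\Gamma_1'$ and $\Gamma_3>\Gamma_3'$. Hence (7) implies the source's explicit bound for every admissible choice of its parameters.

**Weights fixed within a round** In estimating $T_3$, the source bounds $\Phi(\mathbf w_*^t;\bar\theta^{t,k})$ by its Lemma 1. But $\mathbf w_*^t$ minimizes $\Phi(\cdot\,;\theta^t)$, so that lemma justifies the step only for $k=0$. Our proof needs only (5).

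**Large learning rates** If $A\ge1/4$, part (a) contains the source's whole stated range. For smaller $A$, that range can extend beyond $2/L$. For example, it is $\eta<3/L$ when $A=1/9$.

Part (b) is only the trivial bound $R^2\le G^2$, but for $\eta\ge2/L$ it is optimal. Let every client's loss agree, up to an additive constant, with the Huber function

$$l(\theta)=\begin{cases}L\theta^2/2,&|\theta|\le G/L,\\ G|\theta|-G^2/(2L),&|\theta|>G/L.\end{cases}$$

All assumptions hold, and $\Phi\equiv0$, so every pair $(A,B)$ satisfies (3). From $\theta^0=\eta G/2\ge G/L$, the iterates alternate between $\pm\eta G/2$. The left side of (7) is then $G^2$ for all $T$ and $\tau$. Letting $T\to\infty$ shows that no noise term below $G^2$ is possible.

## 6 CONCLUSIONS AND REMARKS

Bounding the larger of two gradient averages reduces the main convergence theorem of selfish federated learning to one quadratic expansion. The weights enter only through (4) and (5), so the proof covers any rule that fixes weights for a round and satisfies those bounds. Like the source's theorem, ours concerns the exact reweighting strategy and makes no claim about its sampled approximation, VaRSeL. We also do not claim that part (b) is optimal for $2/(1+\sqrt A)\le h<2$.

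## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Anonymous. Rethinking client reweighting for selfish federated learning. Manuscript under double-blind review, n.d.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Yaron Kiselman and Kfir Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. *arXiv:2606.29322*, 2026.

Xiang Li, Kaixuan Huang, Wenhao Yang, Shusen Wang, and Zhihua Zhang. On the convergence of FedAvg on non-IID data. In *ICLR*, 2020.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Aditya Narayan Ravi and Ilan Shomorony. Utilizing free clients in federated learning for focused model enhancement. *arXiv:2310.04515*, 2023.

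Sebastian U. Stich. Local SGD converges fast and communicates little. In *ICLR*, 2019.

Nazarii Tupitsa, Samuel Horváth, Martin Takáč, and Eduard Gorbunov. Federated learning can find friends that are advantageous. *arXiv:2402.05050*, 2024.

Pierre Vernimmen and François Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. *arXiv:2506.17145*, 2025.

Hao Yu, Sen Yang, and Shenghuo Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI*, 2019.

Fan Zhou and Guojing Cong. On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization. In *IJCAI*, 2018.

## APPENDIX

**Roadmap of Appendix** Section A proves Lemma 1 and Theorem 2. Section B deduces Theorem 3.

## A PROOF OF THE BASIC RESULTS

### A.1 PRELIMINARIES

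If $\nabla l$ is $L$-Lipschitz, then for all $x,y$ (Nesterov, 2004, Lemma 1.2.3),

$$l(y)\le l(x)+\langle\nabla l(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{8}$$

For arrays $z=(z^{t,k})$ of square-integrable random vectors, we use the inner product

$$\langle z,z'\rangle_\star=\frac1{\tau T}\sum_{t=0}^{T-1}\sum_{k=0}^{\tau-1}\mathbb E\langle z^{t,k},z'^{\,t,k}\rangle$$

and its norm $\|\cdot\|_\star$.

### A.2 PROOF OF LEMMA 1

*Proof.* The vector $\mathbf 0$ is feasible, and $\Phi(\mathbf 0;\theta)\le\sigma\|\nabla l(\theta)\|^2$. So (3) holds with $A=\sigma$ and any $B\ge0$. □

### A.3 PROOF OF THEOREM 2

*Proof.* Define four arrays by

$$g^{t,k}=\nabla l(\bar\theta^{t,k}),\qquad v^{t,k}=\sum_np_n^t\nabla l_n^{t,k}(\theta_n^{t,k}),$$

$$g_0^{t,k}=\nabla l(\theta^t),\qquad v_0^{t,k}=\sum_np_n^t\nabla l_n^{t,k}(\theta^t).$$

They are square-integrable by (4), (5) and smoothness, and $R=\max\{\|g\|_\star,\|g_0\|_\star\}$.

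**Descent.** By (2), $\bar\theta^{t,k+1}=\bar\theta^{t,k}-\eta v^{t,k}$, and each round starts where the previous one ends. Summing (8) over all steps and taking expectations gives

$$\langle g,v\rangle_\star-\tfrac h2\|v\|_\star^2\le P. \tag{9}$$

**Drift.** By Jensen's inequality and smoothness, both $\mathbb E\|g^{t,k}-g_0^{t,k}\|^2$ and $\mathbb E\|v^{t,k}-v_0^{t,k}\|^2$ are at most

$$L^2\,\mathbb E\sum_np_n^t\|\theta_n^{t,k}-\theta^t\|^2\ \le\ h^2k\sum_{s<k}\mathbb E\sum_np_n^t\|\nabla l_n^{t,s}(\theta_n^{t,s})\|^2\ \le\ h^2k^2G^2,$$

where we used Cauchy–Schwarz and (4). The average of $h^2k^2G^2$ over $0\le k<\tau$ is $D^2$. Also, (5) gives $\|v_0-g_0\|_\star\le\varphi$. With $e=v-g_0$, we obtain

$$\|g-g_0\|_\star\le D,\qquad \|e\|_\star\le\varphi+D.$$

**Expansion.** Let $z$ be the longer of $g$ and $g_0$, and let $z'$ be the other. Then

$$\langle g,g_0\rangle_\star=R^2-\langle z,z-z'\rangle_\star\ge R^2-RD .$$

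Put $b=|1-h|\le1$. The vector $g-hg_0=(1-h)g+h(g-g_0)$ has norm at most $bR+hD$. Substituting $v=g_0+e$ into (9),

$$\begin{aligned}
P&\ge\langle g,g_0\rangle_\star-\tfrac h2\|g_0\|_\star^2+\langle g-hg_0,e\rangle_\star-\tfrac h2\|e\|_\star^2\\
&\ge R^2-RD-\tfrac h2R^2-(bR+hD)(\varphi+D)-\tfrac h2(\varphi+D)^2\\
&\ge\big(1-\tfrac h2\big)R^2-R(b\varphi+2D)-\tfrac h2(\varphi+2D)^2 .
\end{aligned}$$

The last step discards $(1-b)RD+\frac h2D^2\ge0$. This is (6). □

## B PROOF OF THE MAIN CONVERGENCE RESULT

*Proof of Theorem 3.* (a) Here $h<2$, so Theorem 2 applies and $b=|1-h|\le1$. Young's inequality gives

$$R(b\varphi+2D)\le\gamma_1R^2+\frac{(b\varphi+2D)^2}{4\gamma_1},$$

and, for $c\in\{b,1\}$,

$$(c\varphi+2D)^2\le(1+\gamma_3)c^2\varphi^2+4\Big(1+\frac1{\gamma_3}\Big)D^2\le(1+\gamma_3)c^2AR^2+\frac{\Gamma_2}\tau .$$

Inserting these into (6) yields $\Gamma_3R^2\le P+\Gamma_1\Gamma_2/\tau$, which is (7) when $\Gamma_3>0$.

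To make $\Gamma_3$ positive, let $\gamma_1\downarrow b\sqrt A/2$ and $\gamma_3\downarrow0$. Then

$$\Gamma_3\ \longrightarrow\ 1-\frac h2-b\sqrt A-\frac{hA}2=\frac{1-(b+h\sqrt A)^2}{2h}.$$

The limit is positive because $b+h\sqrt A=\max\{1-h(1-\sqrt A),\ h(1+\sqrt A)-1\}<1$.

(b) By unbiasedness, Jensen's inequality and Assumption 4, $\|\nabla l(\theta)\|^2=\|\mathbb E\nabla l_1(\theta)\|^2\le G^2$ for every $\theta$. Hence $R^2\le G^2$, which gives (7). □
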